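\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Jac}{Jac}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Lower Bound for Invariance Pressure on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Consider a continuous-time control system with $C^\infty$ vector fields on a surface, whose compact control range is the closure of its interior. Let $D$ be a relatively compact control set containing a regular periodic trajectory. We show that the known upper bound for the invariance pressure of $D$, an infimum over periodic trajectories, is a lower bound for the pressure of every compact target set in $D$, for initial sets with nonempty interior. No hyperbolicity is assumed. This yields a formula for the pressure of compact control sets and of all but countably many members of a strictly nested family of control sets. Examples show that exceptional members occur, and that these results fail in every dimension greater than two.

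\medskip
\noindent\textbf{Keywords:} Invariance pressure, invariance entropy, control sets, planar systems

\noindent\textbf{AMS subject classification.} 93C15, 37B40, 37E30, 94A17

\section{Introduction}

Invariance entropy measures the data rate needed to keep a control system in a prescribed set; see Nair, Evans, Mareels and Moran \cite{NEMM} and Kawan \cite{Kbook}. Invariance pressure also weights each control by a potential $f$. For a relatively compact control set $D$, Colonius, Cossich and Santana \cite[Theorem 3.1]{CCS} extend an estimate of Kawan \cite{K11} and bound the pressure from above by
\[
P_{per}(f,D)=\inf\{\text{sum of the positive Floquet exponents}+\text{mean value of }f\},
\]
where the infimum runs over the regular periodic trajectories in $D$. Their lower bound \cite[Theorem 4.1]{CCS} involves the divergence instead of the exponents, and is strictly smaller already for a linear saddle in the plane.

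The upper bound is known to be exact for hyperbolic linear systems \cite[Theorem 5.2]{CCS}. For $f=0$, and under accessibility assumptions, it is exact for scalar control-affine systems \cite[Chapter 7]{Kbook} and for uniformly hyperbolic chain control sets, by da Silva and Kawan \cite{DK}. The later lower bounds of Kawan and da Silva \cite{KD} and Kawan \cite{Kchaos} need partial or uniform hyperbolicity. They subtract a metric entropy from the exponents, since expansion which is folded back into the set costs no information. Periodically forced planar systems can have horseshoes, so one might expect such a correction already in dimension two.

We prove that on surfaces there is no correction. Assume that the vector fields are $C^\infty$, that the control range is the closure of its interior, and that $D$ contains a regular periodic trajectory, without which the upper bound is void. Let $K\subset D$ be compact with nonempty interior. Theorem~\ref{thm:lower} shows that for every compact $Q\subset D$ the weighted number of controls needed to keep $K$ in $Q$ up to time $\tau$ is at least $c\,e^{\tau P_{per}(f,D)}$. Consequently
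\[
\inf_{Q\subset D\text{ compact}}P_{inv}(f,K,Q)=P_{per}(f,D).
\]
In a strictly nested family of such control sets, the pressure and the outer pressure of the control set itself equal $P_{per}$ for all potentials, outside a countable set of parameters (Theorem~\ref{thm:nested}). Neither the exceptional set nor the restriction on the dimension can be removed. Thus two is the largest dimension in which periodic trajectories always give the pressure in this sense. For ordinary average costs, the sufficiency of periodic trajectories in the plane is a theorem of Artstein and Bright \cite{AB}. Their result does not apply here, since Floquet exponents are not averages of a function of state and control.

The proof uses the fact that a trajectory which passes through the same point at two times can be shortened. More generally, the beginning of one trajectory can be joined to the end of another wherever they meet. If the lower bound failed, there would be periodic saddles whose unstable and stable directions no control can align. After joining trajectories, this says that certain transported curves are transverse even when they are taken at \emph{different} times. An application of Stokes' theorem in the two time variables then shows that these curves have only subexponentially many intersections, which rules out the folding.

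Section~\ref{sec:prel} fixes the setting and constructs connecting controls. Section~\ref{sec:upper} localizes the upper bound to compact subsets of $D$. The intersection estimate is proved in Section~\ref{sec:cross} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:appl} contains the formulas for control sets and the examples.

\section{Preliminaries}\label{sec:prel}

\subsection{Control systems and periodic trajectories}

Let $M$ be a connected Riemannian manifold without boundary, not necessarily compact or orientable. We consider
\begin{equation}\label{sys}
\dot x(t)=F(x(t),\omega(t)),\qquad \omega(t)\in U\subset\R^m,
\end{equation}
with measurable controls $\omega$. As in \cite{CCS}, the map $F$ is $C^1$, each vector field $F_u=F(\cdot,u)$, $u\in U$, is $C^\infty$, and the solutions $\varphi(t,x,\omega)$ exist for all $t\in\R$. We assume throughout that $U$ is compact and $U=\overline{\inte U}$.

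For a control $\omega$ defined on $[0,T]$ we write $T(\omega)=T$ and $\varphi_\omega=\varphi(T,\cdot,\omega)$. The concatenation $\omega\omega'$ applies $\omega$ first. A \emph{step control} has finitely many intervals of constancy, called pieces, and takes values in $\inte U$; we allow $T=0$. Every control on $[0,T]$ is an $L^1$-limit of step controls, and the corresponding solutions converge.

Let $\mathcal O^+(x)$ be the set of points reachable from $x$. A \emph{control set} is a maximal set $D$ such that every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\overline{\mathcal O^+(x)}$. Control sets have the \emph{no-return property}: a trajectory segment with both endpoints in $D$ lies in $D$. Indeed, the union of $D$ and the segment again has the two defining properties.

A trajectory is \emph{regular} on $[0,T]$ if the linearized control system along it is controllable on $[0,T]$. Regularity on a subinterval implies regularity on the whole interval. A \emph{regular cycle} in $D$ is a pair $(x,\omega)$ such that $x\in\inte D$, $T(\omega)>0$, $\varphi_\omega(x)=x$, the trajectory is regular, and $\omega$ takes values in a compact subset of $\inte U$. Our hypothesis on $D$ is
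\begin{itemize}
\item[(H)] $D$ is a control set with compact closure which contains a regular cycle.
\end{itemize}
Regular cycles exist, for example, for smooth control-affine systems satisfying the strong accessibility rank condition on $\inte D\ne\emptyset$; see \cite[Lemma 3.10]{DK}. We fix a bound $L\geq1$ for $\|\nabla F_u\|$ on $\overline D\times U$. Along trajectories in $D$ we then have $\|(d_x\varphi_\omega)^{\pm1}\|\le e^{LT(\omega)}$.

The next lemma is a form of normal reachability in the sense of Sussmann \cite{Sus}.

\begin{lemma}\label{lem:connect}
Let $\dim M=2$ and let $(x_0,\omega_0)$ be a regular cycle in $D$. There are an open coordinate disc $V\ni x_0$ with compact closure in $\inte D$, a closed disc $\Xi\subset\R^2$, and step controls $\nu_\xi$, $\xi\in\Xi$, of a common duration $T_0$, with the following properties.

(i) Only the switching times of $\nu_\xi$ depend on $\xi$, and $(x,\xi)\mapsto\varphi_{\nu_\xi}(x)$ is $C^\infty$.

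(ii) There is a $C^\infty$ map $\xi(x,y)$, defined near $\overline V\times\overline V$, such that $\nu_{x,y}:=\nu_{\xi(x,y)}$ steers $x$ to $y$ along a regular trajectory.

(iii) There is $c_0>0$ such that, for $\xi$ uniformly distributed in $\Xi$, every $x\in V$ and every Borel set $E\subset V$, the probability of $\varphi_{\nu_\xi}(x)\in E$ is at least $c_0\vol(E)$.
\end{lemma}

\begin{proof}
Let $T=T(\omega_0)$. By regularity there are $\mu_1,\mu_2\in L^\infty$ such that
\[
\zeta\mapsto\varphi(T,x_0,\omega_0+\zeta_1\mu_1+\zeta_2\mu_2)
\]
has invertible derivative at $0$. Approximate $\omega_0,\mu_1,\mu_2$ in $L^1$ by uniformly bounded piecewise constant functions, keeping the values of the first in a fixed compact subset of $\inte U$. The resulting maps converge in $C^1$ near $0$. The inverse function theorem therefore gives a regular cycle $(x_0,\omega_1)$ with a step control $\omega_1$. By the implicit function theorem, all points near $x_0$ can be steered to $x_0$ by step controls.

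Let $x(t)$ be the trajectory of this cycle and $\Phi(t)$ the derivative of the transition map from time $t$ to time $T$ along it. The ranges of the maps $\Phi(t)D_2F(x(t),\omega_1(t))$ span $T_{x_0}M$. Passing to difference quotients, we find distinct non-switching times $t_1,t_2\in(0,T)$ and $u_1,u_2\in\inte U$ such that the vectors
\[
\Phi(t_i)\bigl[F(x(t_i),u_i)-F(x(t_i),\omega_1(t_i))\bigr],\qquad i=1,2,
\]
are independent. Replace $\omega_1$ by $u_i$ on $[t_i,t_i+\xi_i]$. The new transition map is a composition of smooth flows whose times are affine in $\xi$. Its $\xi$-derivative at $(x_0,0)$ has the above vectors as columns.

Fix $\xi^*$ with small positive entries. Then the derivative at $(x_0,\xi^*)$ is invertible and the endpoint is close to $x_0$. Append a fixed step control which steers this endpoint to $x_0$, and then append $\omega_1$. This defines $\nu_\xi$ for $\xi$ near $\xi^*$, and (i) holds. The implicit function theorem gives (ii), because regularity on the last part $\omega_1$ is an open condition. The maps $y\mapsto\xi(x,y)$ are injective with Jacobians bounded away from zero, which gives (iii).
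\end{proof}

With these data fixed, a \emph{loop} is a step control $\gamma$ such that $(x_0,\gamma)$ is a regular cycle. We put $A_\gamma=d_{x_0}\varphi_\gamma$. If $\omega$ is a step control and both $x$ and $y=\varphi_\omega(x)$ lie in $V$, then
\begin{equation}\label{close}
[\omega,x]:=\nu_{x_0,x}\,\omega\,\nu_{y,x_0}
\end{equation}
is a loop.

\subsection{Invariance pressure}

For $f\in C(U,\R)$ and a control $\omega$ on $[0,T]$ let $S(\omega)=\int_0^Tf(\omega(t))\,dt$. Let $K$ be compact. A set $\mathcal S$ of controls on $[0,\tau]$ is \emph{$(\tau,K,Q)$-spanning} if each $x\in K$ is kept in $Q$ on $[0,\tau]$ by some $\omega\in\mathcal S$. Put
\[
a_\tau(f,K,Q)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{S(\omega)},\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),
\]
where $\mathcal S$ runs over the spanning sets and $\inf\emptyset=\infty$. The pair $(K,Q)$ is \emph{admissible} if every point of $K$ has a forward trajectory in $Q$. For closed $Q$, with $\eps$-neighborhoods $N_\eps(Q)$, the outer pressure is
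\[
P_{out}(f,K,Q)=\lim_{\eps\to0}P_{inv}(f,K,N_\eps(Q)).
\]
The case $f=0$ is invariance entropy. One always has $P_{inv}\geq\min f$.

For a linear map $A$ with eigenvalues $\lambda_i$, repeated according to multiplicity, let $\Lambda(A)=\sum_i\log^+|\lambda_i|$. The upper bound of \cite[Theorem 3.1]{CCS} is
\begin{equation}\label{Pper}
P_{per}(f,D)=\inf_{(x,\omega)}\frac{\Lambda(d_x\varphi_\omega)+S(\omega)}{T(\omega)},
\end{equation}
with the infimum over all regular cycles in $D$. It is finite under (H). The quantities $P_{per}$, $P_{inv}$, $P_{out}$ and $\tau^{-1}\log a_\tau$ are monotone in $f$ and increase by $c$ when a constant $c$ is added to $f$. Hence, when finite, they are $1$-Lipschitz in $f$ for the supremum norm.

\section{An upper bound inside control sets}\label{sec:upper}

The estimate in \cite{CCS} is stated for $Q\supset D$. We need it for compact $Q\subset D$. The construction is that of \cite{NEMM,K11,CCS} and works in any dimension.

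\begin{proposition}\label{prop:upper}
Assume (H), and let $K\subset D$ be compact, $f\in C(U,\R)$ and $\eps>0$. Then there is a compact set $Q\subset D$ such that $(K,Q)$ is admissible and
\[
P_{inv}(f,K,Q)\le P_{per}(f,D)+3\eps .
\]
In particular, $P_{inv}(f,K,D)\le P_{per}(f,D)$.
\end{proposition}

\begin{proof}
Choose a regular cycle $(x_0,\omega_0)$ which realizes \eqref{Pper} up to $\eps$. Let $T=T(\omega_0)$ and $A=d_{x_0}\varphi_{\omega_0}$. Use coordinates centered at $x_0$, and let $B_b$ be the closed ball of radius $b$ about $0$. By regularity and the implicit function theorem, each $y$ near $0$ is steered to $0$ in time $T$ by a control $\omega_y$ with $\|\omega_y-\omega_0\|_\infty=O(|y|)$. The maps $\varphi_{\omega_y}$ have a common Lipschitz constant $\ell$ near $0$.

The product of those singular values of $A^k$ which exceed $1$ grows at the rate $\Lambda(A)$. Hence, for some large $k$, the ellipsoid $A^kB_1$ is covered by $N\le e^{k(\Lambda(A)+\eps T)}$ balls of radius $1/(2\ell)$. For small $b$ we have $B_b\subset D$, and $\varphi_{\omega_0}^k(B_b)$ is covered by $N$ balls of radius $b/\ell$ with centers $y_i=O(b)$. Thus each point of $B_b$ is returned to $B_b$ by one of the $N$ blocks $\omega_0^k\omega_{y_i}$. For small $b$, every block has cost at most $(k+1)S(\omega_0)+\eps T$.

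By approximate controllability and compactness, finitely many initial controls suffice to steer all points of $K$ into $B_b$. Let $Q$ be the union of all trajectory segments of the initial controls and of the blocks which start in $K\cup B_b$ and end in $B_b$. Then $Q$ is compact, $Q\subset D$ by the no-return property, and $(K,Q)$ is admissible. Following each initial control by all words of $n=\lceil\tau/((k+1)T)\rceil$ blocks gives
\[
a_\tau(f,K,Q)\le C\bigl(Ne^{(k+1)S(\omega_0)+\eps T}\bigr)^n .
\]
Therefore $P_{inv}(f,K,Q)\le(\Lambda(A)+S(\omega_0))/T+2\eps$.
\end{proof}

\section{Intersections of transverse line fields}\label{sec:cross}

In this section $\dim M=2$, hypothesis (H) holds, and $V$ is the disc from Lemma~\ref{lem:connect}. We call a pair $(\hat\alpha,\hat\beta)$ of smooth $1$-forms on $V$ \emph{transverse} if, for every step control $\omega$, the $2$-form $\hat\alpha\wedge\varphi_\omega^*\hat\beta$ has no zero in $V\cap\varphi_\omega^{-1}(V)$. This means that no step control maps a leaf of $\ker\hat\alpha$ to a curve tangent to a leaf of $\ker\hat\beta$. No lower bound on the angle is required. The integral in the next proposition can be read as an averaged number of intersections of such curves.

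\begin{proposition}\label{prop:cross}
Let $(\hat\alpha,\hat\beta)$ be transverse, let $\chi\in C_c^\infty(V)$ be nonnegative, and put $\alpha=\chi\hat\alpha$, $\beta=\chi\hat\beta$. For every finite set $U_*\subset\inte U$ and every $\eta>0$ there is $C$ such that
\[
\int_M|\alpha\wedge\varphi_\omega^*\beta|\le C(N+\tau)^2e^{\eta\tau}
\]
for all step controls $\omega$ of duration $\tau>0$ with $N$ pieces and values in $U_*$.
\end{proposition}

We need a counting lemma. Its proof is an instance of Yomdin's method of polynomial approximation \cite{Yom}. We write $\Jac\Psi$ for the absolute Jacobian of $\Psi$.

\begin{lemma}\label{lem:count}
Let $\mathcal F\subset C^\infty(\R^2,M)$ be compact for locally uniform convergence of all derivatives, and let $\theta>0$. There is $C$ such that for all $\Psi\in\mathcal F$, $y\in M$ and $0<\delta\le1$,
\[
\#\{\zeta\in[0,1]^2;\ \Psi(\zeta)=y,\ \Jac\Psi(\zeta)\geq\delta\}\le C\delta^{-\theta}.
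\]
\end{lemma}

\begin{proof}
Fix an integer $r\geq2$ with $4/r\le\theta$. Subdivide the square into a fixed number of small squares, rescale, and use finitely many charts. This changes Jacobians by bounded factors. So we may assume that $\Psi$ maps $[-1,2]^2$ to $\R^2$, with derivatives of orders $1,\dots,r+1$ bounded by $H\geq1$.

For a small constant $c=c(r,H)$ put $\ell=c\delta^{2/r}$ and $b=c\delta\le\ell$. Cover $[0,1]^2$ by at most $4\ell^{-2}$ squares of side $\ell$ with centers in $[0,1]^2$. Fix one of them, and let $P$ be the Taylor polynomial of $\Psi$ of degree $r$ at its center. Within distance $2\ell$ of the center,
\[
|P-\Psi|+\|dP-d\Psi\|\le C_1\ell^r=C_1c^r\delta^2\le\frac{b\delta}{4H},
\]
provided that $c$ is small. We also require $c\le1/(4H^2)$.

Let $\zeta$ be a point of this square which is to be counted, and put $G=d_\zeta\Psi$. Then $\|G^{-1}\|\le H/\delta$. On the closed disc of radius $b$ about $\zeta$,
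\[
\|G^{-1}d\Psi-I\|\le\tfrac14,\qquad\|G^{-1}dP-I\|\le\tfrac12 ,
\]
and moreover $|G^{-1}(P(\zeta)-y)|\le b/4$. By the first inequality $\Psi$ is injective on this disc, so distinct counted points are more than $b$ apart. By the other two, $\zeta'\mapsto\zeta'-G^{-1}(P(\zeta')-y)$ is a contraction of the closed disc of radius $b/2$ about $\zeta$ into itself. Its fixed point is a nondegenerate solution of $P=y$. Distinct counted points give distinct solutions, and by B\'ezout's theorem there are at most $r^2$ nondegenerate solutions. The total is therefore at most $4r^2c^{-2}\delta^{-4/r}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
Constants $C$ do not depend on $\omega$. Put $X_t=F_{\omega(t)}$, $g_t=\varphi(t,\cdot,\omega)$ and $h_s=g_s\circ g_\tau^{-1}$. Transport $\alpha$ forward from time $0$ and $\beta$ backward from time $\tau$:
\[
\alpha_t=(g_t)_*\alpha,\qquad\beta_s=(h_s)_*\beta .
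\]
Between switching times, $\partial_t\alpha_t=-\mathcal L_{X_t}\alpha_t$ and $\partial_s\beta_s=-\mathcal L_{X_s}\beta_s$, where $\mathcal L$ is the Lie derivative.

\textbf{Step 1: Orientation.} Let $\Delta=\{(t,s);\ 0\le t\le s\le\tau\}$, and for $(t,s)\in\Delta$ let $O_{t,s}=g_t(V)\cap h_s(V)$. Deleting the time interval $(t,s)$ from $\omega$ gives a step control with transition map $h_s^{-1}\circ g_t$. Every point of $O_{t,s}$ lies on a trajectory of this control from $V$ to $V$, so $O_{t,s}\subset D$. By transversality the form
\[
(g_t)_*\hat\alpha\wedge(h_s)_*\hat\beta=(g_t)_*\bigl(\hat\alpha\wedge(h_s^{-1}\circ g_t)^*\hat\beta\bigr)
\]
has no zero in $O_{t,s}$. We orient $O_{t,s}$ by this form. All integrals of $2$-forms below are taken over $O_{t,s}$ with this orientation.

The set $\{(t,s,z);\ z\in O_{t,s}\}$ is open in $\Delta\times M$, and the orienting form is continuous on it. The integrands will be supported in the compact subset where $z\in g_t(\operatorname{supp}\chi)\cap h_s(\operatorname{supp}\chi)$. Locally in $(t,s)$ we thus integrate compactly supported forms over a fixed oriented open set. Hence we may differentiate under the integral and use Stokes' theorem without boundary terms.

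\textbf{Step 2: An identity.} Define
\begin{align*}
I(t)&=\int\alpha_t\wedge\beta_\tau, & p(t,s)&=\int\alpha_t(X_t)\,d\beta_s,\\
j(t,s)&=\int d\alpha_t(X_t,X_s)\,d\beta_s, & q(t,s)&=\int\alpha_t(X_s)\,d\beta_s .
\end{align*}
By the choice of orientation, $I(0)=\int_M|\alpha\wedge\beta|$ and $I(\tau)=\int_M|\alpha\wedge\varphi_\omega^*\beta|$. Cartan's formula gives
\[
\mathcal L_{X_t}\alpha_t=d(\alpha_t(X_t))+\iota_{X_t}d\alpha_t .
\]
On a surface, $\iota_Xd\alpha_t\wedge\beta=-\beta(X)\,d\alpha_t$. Since $\beta_\tau=\beta$, Stokes' theorem yields
\begin{equation}\label{Iprime}
I'(t)=p(t,\tau)+\int\beta(X_t)\,d\alpha_t .
\end{equation}
In the same way,
\begin{align*}
\partial_sp&=-\int\alpha_t(X_t)\,\mathcal L_{X_s}d\beta_s=\int X_s\bigl(\alpha_t(X_t)\bigr)\,d\beta_s,\\
\partial_tq&=-\int\Bigl[X_s\bigl(\alpha_t(X_t)\bigr)+d\alpha_t(X_t,X_s)\Bigr]d\beta_s .
\end{align*}
Thus $\partial_sp+\partial_tq=-j$. The function $p$ is continuous and piecewise smooth in $s$, the same holds for $q$ in $t$, and $p(t,t)=q(t,t)$. When we integrate over $\Delta$, the terms on the diagonal cancel, and we obtain
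\[
\int_0^\tau p(t,\tau)\,dt=\int_0^\tau q(0,s)\,ds-\iint_\Delta j\,dt\,ds .
\]
The total masses $\int_M|d\alpha_t|$ and $\int_M|d\beta_s|$ do not depend on $t$ and $s$. The functions $\alpha(F_u)$ and $\beta(F_u)$ are uniformly bounded. Therefore $q(0,s)$ and the last term of \eqref{Iprime} are bounded by $C$. Substituting $z=h_s(y)$ in the integral defining $j$, we arrive at
\begin{equation}\label{Ibound}
I(\tau)\le C(1+\tau)+\int_VJ(y)\,|d\beta|(y),
\end{equation}
where
\[
J(y)=\iint_\Delta\bigl|d\alpha_t(X_t,X_s)(h_s(y))\bigr|\,dt\,ds .
\]

\textbf{Step 3: An estimate for $J$.} Fix $y\in V$. Divide $[0,\tau]$ into at most $N+\tau$ intervals of length at most $1$ on which $\omega$ is constant. Consider two of them, with left endpoints $t_*,s_*$ and control values $u,v\in U_*$. Let $\phi^u,\phi^v$ be the flows of $F_u,F_v$, and put
\[
z=h_{s_*}(y),\qquad\Psi(t,s)=\phi^u_{-t}\circ\phi^v_s(z).
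\]
Write $|d\alpha_{t_*}|=w\vol$. On the product of the two intervals we have $\alpha_{t_*+t}=(\phi^u_t)_*\alpha_{t_*}$ and $h_{s_*+s}(y)=\phi^v_s(z)$. Also $\partial_t\Psi=-d\phi^u_{-t}F_u$ and $\partial_s\Psi=d\phi^u_{-t}F_v$. Hence the integrand of $J(y)$ at $(t_*+t,s_*+s)$ equals
\[
\bigl|d\alpha_{t_*}(\partial_t\Psi,\partial_s\Psi)\bigr|=w(\Psi(t,s))\Jac\Psi(t,s).
\]

Suppose that this is nonzero at some point $(t_*+t,s_*+s)\in\Delta$. Then $\phi_s^v(z)=g_{t_*+t}(x)$ for some $x\in\operatorname{supp}\chi$, and this point lies in $O_{t_*+t,s_*+s}\subset D$. There are two consequences. First, $z$ belongs to the compact set $\bigcup_{v\in U_*}\phi^v_{[-1,0]}(\overline D)$, so $\Psi$ belongs to a fixed compact family $\mathcal F$. Second, $\Psi(t,s)=g_{t_*}(x)$, and the trajectory of $x$ stays in $D$ up to time $t_*$. Hence $w(\Psi(t,s))\le Ce^{2L\tau}$.

Take $\delta=e^{-2L\tau}$. The points with $\Jac\Psi<\delta$ contribute at most $C$ to $J(y)$. By the area formula and Lemma~\ref{lem:count} with $\theta=\eta/(2L)$, the remaining points contribute at most
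\[
C\delta^{-\theta}\int_Mw\,d\vol=Ce^{\eta\tau}\int_M|d\alpha| .
\]
Summing over the pairs of intervals gives $J(y)\le C(N+\tau)^2e^{\eta\tau}$. Now \eqref{Ibound} proves the proposition.
\end{proof}

\section{A lower bound on surfaces}\label{sec:lower}

The following theorem is the main result. It has no loss in the exponent and no subexponential factor.

\begin{theorem}\label{thm:lower}
Let $\dim M=2$ and assume (H). Let $K,Q\subset D$ be compact, with $\inte K\neq\emptyset$. For every $f\in C(U,\R)$ there is $c>0$ such that
\[
a_\tau(f,K,Q)\geq c\,e^{\tau P_{per}(f,D)}\qquad\text{for all }\tau>0 .
\]
In particular, $P_{inv}(f,K,Q)\geq P_{per}(f,D)$.
\end{theorem}

After subtracting a constant from $f$, we assume in the proof that $P_{per}(f,D)=0$. We use the data of Lemma~\ref{lem:connect}. Every loop $\gamma$ then satisfies
\begin{equation}\label{norm}
\Lambda(A_\gamma)+S(\gamma)\geq0 .
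\end{equation}
For $\eps>0$, call a loop \emph{$\eps$-cheap} if
\[
\log^+|\det A_\gamma|+S(\gamma)\le-\eps T(\gamma).
\]
Concatenations of $\eps$-cheap loops are $\eps$-cheap. Let $\lambda_1(\gamma),\lambda_2(\gamma)$ be the eigenvalues of $A_\gamma$, with $|\lambda_1|\geq|\lambda_2|$. Since $\Lambda(A_\gamma)=\max\{\log|\lambda_1|,\log^+|\det A_\gamma|\}$, inequality \eqref{norm} forces every $\eps$-cheap loop to satisfy
\[
\log|\lambda_1|\geq-S(\gamma)\geq\log^+|\det A_\gamma|+\eps T(\gamma).
\]
Hence cheap loops are saddles:
\begin{equation}\label{saddle}
|\lambda_1(\gamma)|\geq e^{\eps T(\gamma)},\qquad|\lambda_2(\gamma)|\le e^{-\eps T(\gamma)} .
\end{equation}

Part (i) of the next lemma rests on the familiar observation that expansion is destroyed when an unstable direction is sent to a stable one. This idea goes back to Ma\~n\'e; see Bochi and Morris \cite{BM} for its use for the lower spectral radius.

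\begin{lemma}\label{lem:entry}
Suppose that an $\eps$-cheap loop exists. Then there are $e\in T_{x_0}M$, $e^*\in T^*_{x_0}M$ and $c>0$ such that

(i) $e^*(A_\gamma e)\neq0$ for every loop $\gamma$;

(ii) $|e^*(A_\gamma e)|\geq c\,e^{-S(\gamma)-\eps T(\gamma)}$ for every $\eps$-cheap loop $\gamma$ with $\eps T(\gamma)\geq\log4$.
\end{lemma}

\begin{proof}
Let
\[
\kappa=\inf\left\{\frac{\log|\lambda_1(\gamma)|+S(\gamma)}{T(\gamma)};\ \gamma\text{ is $\eps$-cheap}\right\}\geq0 .
\]
Choose an $\eps$-cheap loop $\sigma$ whose eigenvalues $\lambda_1,\lambda_2$ satisfy
\begin{equation}\label{almost}
\log|\lambda_1|+S(\sigma)\le(\kappa+\eps^2/L)\,T(\sigma).
\end{equation}
By \eqref{saddle} there is a real basis in which $A_\sigma=\operatorname{diag}(\lambda_1,\lambda_2)$. Let $e$ be its first vector and $e^*$ the first vector of the dual basis. For a loop $\gamma$ let $(G_{ij})$ be the matrix of $A_\gamma$. Then $G_{11}=e^*(A_\gamma e)$ and
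\begin{equation}\label{trace}
\tr A_{\sigma^k\gamma}=\lambda_1^kG_{11}+\lambda_2^kG_{22}.
\end{equation}

(i) For large $k$ the loop $\sigma^k\gamma$ is $(\eps/2)$-cheap. By \eqref{saddle}, the absolute value of \eqref{trace} tends to infinity with $k$. Since $|\lambda_2|<1$, this requires $G_{11}\neq0$.

(ii) The trajectory of $\gamma$ stays in $D$, so $|G_{22}|\le Ce^{LT(\gamma)}$. Here and below $C$ is independent of $\gamma$. Let $k\geq0$ be the least integer with $|\lambda_2^kG_{22}|\le1$. By \eqref{saddle},
\begin{equation}\label{kbound}
kT(\sigma)\le(L/\eps)\,T(\gamma)+C .
\end{equation}
The loop $\sigma^k\gamma$ is $\eps$-cheap. So $R=|\lambda_1(\sigma^k\gamma)|$ is at least $4$, and the definition of $\kappa$ gives
\[
\log R\geq k\bigl(\kappa T(\sigma)-S(\sigma)\bigr)-S(\gamma).
\]
The other eigenvalue of $A_{\sigma^k\gamma}$ has modulus less than $1$. Hence \eqref{trace} shows $|\lambda_1^kG_{11}|\geq R-2\geq R/2$. Using \eqref{almost} and then \eqref{kbound}, we get
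\[
\log|2G_{11}|\geq-S(\gamma)-\frac{\eps^2}{L}\,kT(\sigma)\geq-S(\gamma)-\eps T(\gamma)-C .\qedhere
\]
\end{proof}

We now bound the volume which a single control can return. Volume estimates of this kind were introduced into the theory of invariance entropy by Kawan \cite{Klower}. Fix an open disc $W\ni x_0$ with $\overline W\subset V$.

\begin{proposition}\label{prop:volume}
Let $C_0=c_0^{-1}e^{T_0\|f\|_\infty}$. Every control $\omega$ of finite duration satisfies
\[
\vol\bigl(W\cap\varphi_\omega^{-1}(W)\bigr)\le C_0\,e^{S(\omega)} .
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails for $\omega_*$. Since $W$ is open, Fatou's lemma shows that it also fails for a step control close to $\omega_*$ in $L^1$. So let $\omega_*$ be a step control, and put $E=W\cap\varphi_{\omega_*}^{-1}(W)$.

\textbf{Step 1: Repetition.} Choose $\xi_1,\dots,\xi_n$ independently and uniformly in $\Xi$, and consider the control $\nu_{\xi_1}\omega_*\cdots\nu_{\xi_n}\omega_*$. By Lemma~\ref{lem:connect}(iii), it maps any given $x\in W$ into $W$ with probability at least $(c_0\vol E)^n$. By Fubini's theorem there is a control $\omega_n$ of this form for which $E_n=W\cap\varphi_{\omega_n}^{-1}(W)$ has volume at least $\vol(W)(c_0\vol E)^n$. Put
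\[
\tau_n=T(\omega_n)=n\bigl(T_0+T(\omega_*)\bigr),\qquad S_n=S(\omega_n)\le n\bigl(T_0\|f\|_\infty+S(\omega_*)\bigr).
\]
Since $\vol E>C_0e^{S(\omega_*)}$, there is $\eps>0$ with
\begin{equation}\label{En}
\vol(E_n)\geq\vol(W)\,e^{S_n+3\eps\tau_n}\qquad\text{for all }n .
\end{equation}
In particular, $S_n\le-3\eps\tau_n$. The controls $\omega_n$ have $O(n)$ pieces, and their values lie in a fixed finite subset of $\inte U$.

\textbf{Step 2: Cheap loops.} Let
\[
E_n'=\{x\in E_n;\ |\det d_x\varphi_{\omega_n}|\le e^{-S_n-2\eps\tau_n}\}.
\]
The diffeomorphism $\varphi_{\omega_n}$ maps $E_n\setminus E_n'$ into $W$, so this set has volume at most $\vol(W)e^{S_n+2\eps\tau_n}$. By \eqref{En}, for large $n$,
\begin{equation}\label{Enprime}
\vol(E_n')\geq\tfrac12\vol(W)\,e^{S_n+3\eps\tau_n}.
\end{equation}
For $x\in E_n'$ we have $\log^+|\det d_x\varphi_{\omega_n}|+S_n\le-2\eps\tau_n$. Closing the trajectory as in \eqref{close} changes its duration, its cost and the logarithm of its determinant by bounded amounts. Hence, for large $n$, all the loops $[\omega_n,x]$ with $x\in E_n'$ are $\eps$-cheap, and Lemma~\ref{lem:entry} applies.

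\textbf{Step 3: A transverse pair.} Let $\Omega$ be a Riemannian area form on the disc $V$. With $e,e^*$ from Lemma~\ref{lem:entry}, define on $V$
\[
Y(x)=\bigl(d_{x_0}\varphi_{\nu_{x_0,x}}\bigr)e,\qquad\hat\alpha=\iota_Y\Omega,\qquad\hat\beta(y)=e^*\circ d_y\varphi_{\nu_{y,x_0}} .
\]
The derivatives are taken with the control held fixed. By Lemma~\ref{lem:connect}, these objects are smooth. For every step control $\omega$ and every $x\in V\cap\varphi_\omega^{-1}(V)$, the chain rule gives
\[
(\hat\alpha\wedge\varphi_\omega^*\hat\beta)(x)=-(\varphi_\omega^*\hat\beta)(Y)(x)\,\Omega(x)=-e^*(A_{[\omega,x]}e)\,\Omega(x).
\]
By Lemma~\ref{lem:entry}(i), the pair $(\hat\alpha,\hat\beta)$ is transverse. Choose a nonnegative $\chi\in C_c^\infty(V)$ with $\chi=1$ on $W$, and put $\alpha=\chi\hat\alpha$, $\beta=\chi\hat\beta$. Lemma~\ref{lem:entry}(ii) and \eqref{Enprime} give, for large $n$ and constants $c',c''>0$,
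\[
\int_M|\alpha\wedge\varphi_{\omega_n}^*\beta|\geq c'e^{-S_n-\eps\tau_n}\vol(E_n')\geq c''e^{2\eps\tau_n}.
\]
But Proposition~\ref{prop:cross} with $\eta=\eps$ bounds the same integral by $Cn^2e^{\eps\tau_n}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By approximate controllability, some control $\omega^-$ steers $x_0$ into $\inte K$. Hence there is a disc $B\subset W$ with $\varphi_{\omega^-}(B)\subset K$. Since $Q\subset D$ is compact, there are finitely many controls $\omega_1^+,\dots,\omega_k^+$ such that each point of $Q$ is steered into $W$ by one of them.

Let $\mathcal S$ be $(\tau,K,Q)$-spanning. We may assume that $\mathcal S$ is countable, since otherwise its sum is infinite. The sets
\[
W\cap\varphi^{-1}_{\omega^-\omega\,\omega_i^+}(W),\qquad\omega\in\mathcal S,\quad1\le i\le k,
\]
cover $B$. Proposition~\ref{prop:volume} gives
\[
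\vol(B)\le C_0\,e^{S(\omega^-)}\Bigl(\sum_{i=1}^ke^{S(\omega_i^+)}\Bigr)\sum_{\omega\in\mathcal S}e^{S(\omega)} .
\]
So $a_\tau(f,K,Q)$ is bounded below by a positive constant independent of $\tau$. This is the assertion for $P_{per}(f,D)=0$.
\end{proof}

\begin{remark}
The proof only requires that the trajectories lie in $Q$ at the final time $\tau$. The $C^\infty$ assumption enters the estimates through Lemma~\ref{lem:count}. We do not know whether the theorem holds for vector fields of finite smoothness.
\end{remark}

\section{Further applications}\label{sec:appl}

\subsection{Compact subsets and compact control sets}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper} together identify the number which the upper bound of \cite{CCS} computes.

\begin{corollary}\label{cor:formula}
Let $\dim M=2$, assume (H), and let $K\subset D$ be compact with nonempty interior. Then, for every $f\in C(U,\R)$,
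\[
\inf_QP_{inv}(f,K,Q)=P_{per}(f,D),
\]
where $Q$ runs over the compact subsets of $D$ for which $(K,Q)$ is admissible. If $D$ is compact, then $P_{inv}(f,K,D)=P_{per}(f,D)$.
\end{corollary}

If $D$ is compact and forward invariant, every single control is spanning, and so $P_{per}(f,D)=\min f$. For example, a controllable system on a closed surface which has one regular cycle has regular cycles with arbitrarily small sum of positive Floquet exponents.

\subsection{Nested control sets}

We next consider families like those which define the inner control sets in \cite[Section 6.3]{CCS}. Let $\rho$ vary in an open interval. For each $\rho$, let $U_\rho$ be a control range for which the standing assumptions hold, and let $D_\rho$ be a control set for this range which satisfies (H). The family is \emph{strictly nested} if
\[
U_\rho\subset U_{\rho'}\quad\text{and}\quad\overline{D_\rho}\subset\inte D_{\rho'}\qquad\text{for }\rho<\rho' .
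\]
A superscript $\rho$ indicates the control range. The use of monotonicity to discard countably many parameters is familiar from the theory of control sets; see Colonius and Kliemann \cite{CK}.

\begin{theorem}\label{thm:nested}
Let $\dim M=2$ and let $(U_\rho,D_\rho)$ be strictly nested. There is an at most countable set of parameters outside which
\[
P^\rho_{out}(f,K,\overline{D_\rho})=P^\rho_{inv}(f,K,\overline{D_\rho})=P^\rho_{inv}(f,K,D_\rho)=P^\rho_{per}(f,D_\rho)
\]
for all $f\in C(U_\rho,\R)$ and all compact $K\subset D_\rho$ with nonempty interior. For these $\rho$, the upper limit defining $P^\rho_{inv}(f,K,D_\rho)$ is a limit, and the pressure is a concave function of $f$.
\end{theorem}

\begin{proof}
Let $f$ be a polynomial on $\R^m$ with rational coefficients. A regular cycle for $\rho$ is also one for $\rho'>\rho$. So $\rho\mapsto P^\rho_{per}(f,D_\rho)$ is nonincreasing and has at most countably many discontinuities. Discard these for all such $f$, and fix a remaining $\rho$.

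Let $\rho'>\rho$. For small $\eps$, the closure $Q$ of $N_\eps(\overline{D_\rho})$ is a compact subset of $D_{\rho'}$. Enlarging the target set or the control range does not increase $a_\tau$. Hence Theorem~\ref{thm:lower}, applied with the range $U_{\rho'}$, gives
\[
c\,e^{\tau P^{\rho'}_{per}(f,D_{\rho'})}\le a^{\rho'}_\tau(f,K,Q)\le a^\rho_\tau\bigl(f,K,N_\eps(\overline{D_\rho})\bigr)\le a_\tau^\rho(f,K,D_\rho).
\]
Together with Proposition~\ref{prop:upper}, this shows
\begin{align*}
P^{\rho'}_{per}(f,D_{\rho'})&\le P^\rho_{out}(f,K,\overline{D_\rho})\le P^\rho_{inv}(f,K,\overline{D_\rho})\\
&\le P^\rho_{inv}(f,K,D_\rho)\le P^\rho_{per}(f,D_\rho).
\end{align*}
It also shows that the lower limit of $\tau^{-1}\log a^\rho_\tau(f,K,D_\rho)$ is at least $P^{\rho'}_{per}(f,D_{\rho'})$. Letting $\rho'$ decrease to $\rho$ proves the equalities and the existence of the limit for polynomials with rational coefficients. These are dense in $C(U_\rho,\R)$, and all the quantities are $1$-Lipschitz in $f$. Finally, \eqref{Pper} is an infimum of affine functions of $f$, hence concave.
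\end{proof}

\begin{remark}
For general compact target sets, a finite invariance entropy can differ from the outer one; see Yao \cite{Yao}.
\end{remark}

\subsection{Examples}

The first example shows that the exceptional set in Theorem~\ref{thm:nested} can be nonempty. It also shows that $Q$ cannot be replaced by a noncompact $D$ in Theorem~\ref{thm:lower}.

\begin{example}
On $\R^2$ consider
\[
\dot x=\frac{u_1x-x^3+u_2}{1+x^2},\qquad\dot y=-y+u_3,
\]
with $U_\rho=[-1-\rho,1+\rho]\times[-1-\rho,\rho]\times[-1-\rho,1+\rho]$ and $|\rho|<1/8$. At a given $x$, the numerator takes all values between
\[
-(1+\rho)(1+|x|)-x^3\qquad\text{and}\qquad(1+\rho)|x|-x^3+\rho .
\]
The first expression has a single zero $c_\rho<0$, which decreases strictly with $\rho$, and it is negative for $x>c_\rho$. For $x\geq0$ the second equals $-(x+1)(x-b_\rho^-)(x-b_\rho^+)$, where $b_\rho^\pm=(1\pm\sqrt{1+4\rho})/2$. If $\rho>0$, the second expression is also positive for all $x\le0$.

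Put $I_\rho=(b_\rho^-,b_\rho^+]$ for $\rho\le0$ and $I_\rho=[c_\rho,b_\rho^+]$ for $\rho>0$. Then
\[
D_\rho=I_\rho\times[-1-\rho,1+\rho]
\]
is a control set. Indeed, the two coordinates are controlled independently, and each can be moved to any interior point of its interval and held there. Points outside $D_\rho$ either cannot be approached from $D_\rho$ or lie, for $\rho\le0$, in the forward invariant half-plane $x\le b_\rho^-$. Every interior point of $D_\rho$ is an equilibrium for a control value in $\inte U_\rho$, and $D_2F$ has rank two. So (H) holds, and the family is strictly nested.

Take $\rho=0$ and $f(u)=u_1$. The constant control $(-1,0,0)$ leaves $D_0=(0,1]\times[-1,1]$ forward invariant. Thus $P^0_{inv}(f,K,D_0)=\min f=-1$ for every nonempty compact $K\subset D_0$. On a periodic trajectory in $D_0$ we have $x>0$ and $\omega_2\le0$, so
\[
0=\int_0^T\frac{(1+x^2)\dot x}{x}\,dt\le\int_0^T(\omega_1-x^2)\,dt .
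\]
Hence $P^0_{per}(f,D_0)\geq0$.
\end{example}

The second example, a controlled Anosov suspension, shows that Theorem~\ref{thm:lower}, Corollary~\ref{cor:formula} and Theorem~\ref{thm:nested} fail in every dimension $d\geq3$.

\begin{example}
Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with eigenvalues $e^{\pm\lambda}$, $\lambda>0$, and eigenvectors $v^\pm$. Let $M$ be the quotient of $\mathbb T^2\times\R$ by $(p,z)\mapsto(Ap,z-1)$. The vector fields $Z=\partial_z$ and $X^\pm=e^{\mp\lambda z}v^\pm$ descend to a frame on $M$. Consider
\[
\dot x=(1+u_3)Z+u_1X^++u_2X^-,\qquad U_\rho=[-\rho,\rho]^3,\quad0<\rho<1 .
\]

The time-one map of $Z$ preserves volume on the compact connected manifold $M$. So any two points are joined by pseudo-orbits of this map with arbitrarily small jumps. Since $D_2F$ is invertible, all sufficiently small jumps can be realized by controls. Thus $D_\rho=M$ is a control set. The closed orbit $p=0$ with the control $0$ is a regular cycle. Hence (H) holds and the family is strictly nested.

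Every single control is spanning for $Q=M$, so $P^\rho_{inv}(f,K,M)=\min_{U_\rho}f$. On the other hand, the transition maps on $\mathbb T^2\times\R$ commute with translations of $\mathbb T^2$. Therefore
\[
d_x\varphi_\omega X^+(x)=\exp\Bigl(\lambda\int_0^{T(\omega)}(1+\omega_3(t))\,dt\Bigr)X^+(\varphi_\omega(x)).
\]
Every periodic trajectory thus has a Floquet exponent of at least $\lambda(1-\rho)$, and
\[
P^\rho_{per}(f,M)\geq P^\rho_{inv}(f,K,M)+\lambda(1-\rho)
\]
for all $\rho$, all $f$ and all nonempty compact $K$. For $d>3$, add coordinates $\vartheta\in\mathbb T^{d-3}$ with $\dot\vartheta=u'\in[-\rho,\rho]^{d-3}$. The same argument applies.
\end{example}

\begin{remark}
Continuous time is essential as well. For $p_{k+1}=Ap_k+u_k$ on $\mathbb T^2$, the target set $\mathbb T^2$ has invariance entropy $0$, while every periodic trajectory has the exponent $\lambda$. In discrete time, the continuous deformation in $(t,s)$ used in Proposition~\ref{prop:cross} is not available.
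\end{remark}

\end{document}
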